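# Estimating the Transformation Function near a Pure Scale Model: Exact Rates and Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model $h(Y)=g(X)+\sigma(X)\varepsilon$, with every component unknown, is studied when the points $(g(x),\sigma(x))$ lie at a small distance $\kappa\ge 0$ from a straight line. If $\log h'$ and the logarithm of the error density have $s$ square integrable derivatives, the local minimax rate for $h$ is $\{n(\kappa+n^{-1/(2s)})\}^{-1/2}$. The effective sample size is thus $n\kappa$ rather than $n\kappa^2$. The gain comes from the observations near the point where the conditional distribution functions cross. One estimator attains the rate without knowledge of $\kappa$. For $n^{-1/(2s)}\ll\kappa\ll1$ it is also efficient. Its error is then asymptotically two-dimensional, and a Hilbert transform symmetry makes the two coordinates independent and identically distributed.

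## 1 Introduction

Let $Y$ be a real response and $X$ a regressor in $[0,1]^d$. The heteroscedastic transformation model is
$$h(Y)=g(X)+\sigma(X)\varepsilon, \tag{1.1}$$
where $h$ is increasing and $\varepsilon$ is independent of $X$.

For constant $\sigma$, root-$n$ estimators of $h$ are due to Horowitz (1996) and, with nonparametric $g$, to Chiappori et al. (2015). Heteroscedasticity was treated with parametric $h$ by Neumeyer et al. (2016), and with a known error law by Siegfried et al. (2023). The fully nonparametric model was identified by Kloodt (2020b) and estimated by Kloodt (2020a).

These two papers use an averaged ratio $\lambda$ of partial derivatives of $F_{Y|X}$. If $h$ is normalised to vanish at the root $y_0$ of $\lambda$, then $\lambda=-Bh/h'$. So $\lambda$ determines $h$ up to an exponent $B$ and a constant $\alpha_2$ that scales the branch to the left of $y_0$. Kloodt (2020a) gives two estimators of $B$. The first uses smoothness at $y_0$ and has a nonparametric rate. The second stays away from $y_0$ and is root-$n$ consistent for $d=1$, provided that $g/\sigma$ is not constant. This yields the rate $n^{-1/2}$ for $h$ to the right of $y_0$. The rate obtained there on sets containing $y_0$ is slower than $n^{-1/4}$.

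The proviso fails when
$$\kappa:=\min_{a_0,a_1}E|g(X)-a_0-a_1\sigma(X)|$$
is zero, for example when $h(Y)$ has a constant coefficient of variation. After shifting $h$ and $\varepsilon$, model (1.1) is then the *pure scale model* $h(Y)=\sigma(X)\varepsilon$, and all conditional distribution functions cross at $y_0$. Only smoothness at $y_0$ prevents one from replacing $h$ by a signed power or rescaling its left branch. A similar power ambiguity occurs in duration models (Ridder, 1990; Ridder and Woutersen, 2003). The role of non-commuting affine maps in determining such transformations goes back to Levine (1972, 1976).

How much information about $h$ does a small $\kappa$ provide? The usual picture of weak identification (Andrews and Cheng, 2012; Kaji, 2021) suggests the rate $(n\kappa^2)^{-1/2}$. It is shown here that this is a lower bound if the responses near $y_0$ are grouped, but that the full sample allows $(n\kappa)^{-1/2}$. The transition to the nonparametric rate and the efficiency bound are found as well. I know of no earlier result on this transition, and of no earlier lower bound for $h$ in (1.1).

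Section 2 defines the estimator, Section 3 states the results and Section 4 concludes. The appendices contain the assumptions and proofs.

## 2 The Estimator

Let $(Y_i,X_i)$, $i\le n$, be independent copies of $(Y,X)$. Fix an integer $s>3d/2+3$, compact intervals $\mathcal K\subset\mathcal Y$, points $y_-<y_+$ in $\mathcal K$ and levels $0<p_1<p_2<1$. Since $h$ is determined only up to an affine map, the target is
$$H(y)=\frac{h(y)-h(y_-)}{h(y_+)-h(y_-)},\qquad y\in\mathcal K .$$
Write $\Phi(y,x)=F_{Y|X}(y|x)$, $\Phi_y=\partial\Phi/\partial y$, and $Q(p,x)$ for the conditional $p$-quantile. The error need not be centred. Its location and that of $h$ are chosen so that $E|g(X)|$ is of order $\kappa$, and $y_0:=h^{-1}(0)$.

### 2.1 Estimation of the Conditional Distribution

Put $b=n^{-1/(2s)}$ and $\ell=1/\lceil b^{-1}\log n\rceil$. Let $K$ be a symmetric, compactly supported $C^2$ kernel of order $s$, and $K_\ell=K(\cdot/\ell)/\ell$. To avoid boundary effects in $x$, let $\mathbf K_\ell(x,x')$ be the kernel of the orthogonal projection of $L^2([0,1]^d)$ onto the piecewise polynomials of degree less than $s$ on the grid of mesh $\ell$. Define
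$$\hat f_{Y,X}(y,x)=\frac1n\sum_{i=1}^nK_\ell(y-Y_i)\mathbf K_\ell(x,X_i),\qquad \hat f_X(x)=\int\hat f_{Y,X}(y,x)\,dy,$$
as well as $\hat\Phi_y=\hat f_{Y,X}/\hat f_X$, $\hat\Phi=\int_{-\infty}^y\hat\Phi_y$ and $\hat Q(p,x)=\inf\{y\in\mathcal Y:\hat\Phi(y,x)\ge p\}$.

### 2.2 Estimation of $h$

With $w=\log h'$ and $m_0=\log f_\varepsilon\circ F_\varepsilon^{-1}$, model (1.1) gives
$$\log\Phi_y(y,x)=w(y)+m_0(\Phi(y,x))-\log\sigma(x). \tag{2.1}$$
This is a regression of the log density-quantile function (Parzen, 1979) on the quantile, with additive effects for the level and the regressor. Let $\hat w$ be the $u$-component of a minimiser over $u,m,q$ of
$$\int\!\!\int_{p_1}^{p_2}\big\{\log\hat\Phi_y(\hat Q,x)-u(\hat Q)-m(p)-q(x)\big\}^2dp\,\hat f_X(x)\,dx+\frac1n\int_{\mathcal Y}(u^{(s)})^2,$$
where $\hat Q=\hat Q(p,x)$. Set $\hat w=0$ if this problem is not well defined. The estimator is
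$$\hat H(y)=\int_{y_-}^ye^{\hat w}\Big/\int_{y_-}^{y_+}e^{\hat w}.$$
It requires no estimate of $\kappa$, $y_0$, $B$ or $\alpha_2$.

## 3 Asymptotic Results

Let $\mathcal P$ be the class of models satisfying (A1)–(A4) of Appendix A. It is a fixed neighbourhood of the pure scale models. The positive constants $c,C$ depend only on the quantities defining $\mathcal P$ and on $K$. Throughout, $n$ is large and
$$\delta=\kappa+b,\qquad r_n=(n\delta)^{-1/2}.$$

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(dp\otimes P_X)$ on $[p_1,p_2]\times[0,1]^d$. Let $\Pi$ be the projection onto the orthogonal complement of the functions $m(p)+q(x)$, and let $J$ be the range of $Q$ on this set. For $u,v\in W^{s,2}(\mathcal Y)$ put
$$\mathcal Au=\Pi(u\circ Q),\qquad N(u,v)=\langle\mathcal Au,\mathcal Av\rangle+\frac1n\int_{\mathcal Y}u^{(s)}v^{(s)},\qquad N(u)=N(u,u)^{1/2}.$$
The rate is governed by the following Poincaré inequality.

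**Lemma 3.1.** *For every model in $\mathcal P$, each $u\in W^{s,2}(\mathcal Y)$ satisfies, after subtraction of a constant,*
$$\|u\circ Q\|+\|u\|_{L^2(\mathcal K)}\le C\delta^{-1/2}N(u),$$
$$|u(y)|+b|u'(y)|\le Cb^{-(d+2)/2}N(u)\quad\text{if }\operatorname{dist}(y,J)\le b .$$

The proof is in Appendix C.1. The derivative of $H(y)$ with respect to $w$ is
$$\mu_y(u)=\int_{y_-}^yu\,dH-H(y)\int_{y_-}^{y_+}u\,dH,$$
which vanishes on constants. By Lemma 3.1, $N$ is a Hilbert norm modulo constants, and $\mu_y=N(u_y,\cdot)$ for a function $u_y$ with
$$N(u_y-u_{y'})\le C\delta^{-1/2}|y-y'|^{1/2},\qquad u_{y_-}=0. \tag{3.1}$$
Measuring the difficulty of a linear functional by such a dual norm is classical (Donoho, 1994).

For $\psi=\mathcal Au$, extended by zero to $p\notin[p_1,p_2]$, define
$$\varphi_u(y,x)=\psi(\Phi(y,x),x)-\int_{p_1}^{p_2}\psi(p,x)m_0'(p)\big(\mathbf 1\{\Phi(y,x)\le p\}-p\big)\,dp. \tag{3.2}$$
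Let $S$ be the integral operator with kernel $K_\ell(y-y')\mathbf K_\ell(x,x')$, and put
$$\nu_n(u)=n^{-1/2}\sum_{i=1}^n\{S\varphi_u(Y_i,X_i)-ES\varphi_u\}.$$

**Lemma 3.2.** *Uniformly over $\mathcal P$ and $y\in\mathcal K$,*
$$\hat H(y)-H(y)=n^{-1/2}\nu_n(u_y)-\frac1n\int_{\mathcal Y}w^{(s)}u_y^{(s)}+o_p(r_n).$$
*Moreover, $|ES\varphi_u|\le C\ell^sN(u)$, $E(S\varphi_u)^2\le CN(u)^2$ and $\sup|S\varphi_u|\le Cb^{-(d+2)/2}N(u)$.*

The proof is in Appendix C.2. The limit law is derived for sequences of models satisfying (B1). Along these, $b\ll\kappa_n\ll1$, $g_n/\kappa_n\to\gamma$ and $f_{\varepsilon,n}(0)\to f_0$. In terms of the limiting components, let
$$\mathcal C=\inf\Big\{\int_{\mathbb R}\operatorname{Var}U\big(\gamma(X)+\sigma(X)e\big)\,de:\ U-\mathbf 1_{(-\infty,0)}\in L^2(\mathbb R)\Big\}.$$
For $\theta\in\mathbb R^2$ put
$$\Lambda_\theta(t)=\frac{\theta_1}{\pi}\log|t|+\theta_2\mathbf 1\{t<0\},$$
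and define $\mathbf d(y)\in\mathbb R^2$ by $\theta\cdot\mathbf d(y)=\mu_y(\Lambda_\theta\circ h)$. Let $\mathcal S_\theta$ be the set of functions
$$\chi(e,x)=U(\gamma(x)+\sigma(x)e)-M(e)-\frac{\theta_1}{\pi}\log\sigma(x),\qquad U,M\in\Lambda_\theta+L^2(\mathbb R).$$
It is an affine subspace of $\mathbb L=L^2(de\otimes P_X)$. Let $\chi_\theta$ be the element of least norm in its closure. Call $U$, $M$ and $\chi$ *regular* if $U$ and $M$ are smooth and equal $\Lambda_\theta$ outside a compact set. Regular elements are dense in $\mathcal S_\theta$.

**Lemma 3.3.** *The map $\theta\mapsto\chi_\theta$ is linear, and $\langle\chi_\theta,\chi_{\theta'}\rangle_{\mathbb L}=\mathcal C\,\theta\cdot\theta'$.*

**Lemma 3.4.** *Under (B1), $\mathcal C>0$. For $y\in\mathcal K$ and $\theta(y)=\mathbf d(y)/(f_0\mathcal C)$,*
$$\kappa_n(\mathcal Au_y)\big(F_{\varepsilon,n}(\kappa_ne),x\big)\to\chi_{\theta(y)}(e,x)\ \text{ in }\mathbb L,\qquad \frac{\kappa_n}{n}\int_{\mathcal Y}(u_y^{(s)})^2\to0 .$$

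The proofs are in Appendices C.3 and C.4. The main results follow.

**Theorem 3.5.**

*(i) Uniformly over $\mathcal P$,*
$$\sup_{y\in\mathcal K}|\hat H(y)-H(y)|=O_p\Big(\big\{n(\kappa+n^{-1/(2s)})\big\}^{-1/2}\Big).$$

*(ii) Under (B1), $\sqrt{n\kappa_n}(\hat H-H_n)$ converges weakly in $C(\mathcal K)$ to $G=Z\cdot\mathbf d$, where $Z_1,Z_2$ are independent $\mathcal N(0,1/(f_0\mathcal C))$ variables. In particular, if $h(y_-)=0$ and $h(y_+)=1$, then*
$$G(y)=h(y)\Big(\frac{Z_1}{\pi}\log|h(y)|+Z_2\mathbf 1\{h(y)<0\}\Big).$$

In the next theorem, $\mathcal P'$ is the slightly larger class described in Appendix A. Theorem 3.5 holds on $\mathcal P'$ too.

**Theorem 3.6.** *Let $P_n\in\mathcal P$ satisfy (B2), and let $\tilde H$ be any estimator with values in $C(\mathcal K)$.*

*(i) There are $P_n'\in\mathcal P'$ with $\kappa(P_n')=(1+o(1))\kappa(P_n)$ such that*
$$\liminf_n\max_{P\in\{P_n,P_n'\}}P\Big(\sup_{\mathcal K}|\tilde H-H_P|\ge c\,r_n(P_n)\Big)\ge\frac14 .$$

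*(ii) Assume (B1). Let $l\ge0$ be a bounded, continuous loss on $C(\mathcal K)$ with symmetric convex sublevel sets. For every $\epsilon>0$ there are $P_n'\in\mathcal P'$, satisfying (B1) with the same limits, such that*
$$\liminf_nE_{P_n'}\,l\big(\sqrt{n\kappa_n}(\tilde H-H_{P_n'})\big)\ge E\,l(G)-\epsilon .$$

*(iii) Assume $\sup|g_n|\le C\kappa_n\to0$. Let $\mathcal W\subset\mathcal Y$ be a fixed interval that contains a neighbourhood of fixed radius of every $y_{0,n}$. Suppose that for each $Y_i\in\mathcal W$, the estimator uses only $X_i$ and the fact that $Y_i\in\mathcal W$. Then (i) holds with $\kappa(P'_n)\asymp\kappa_n$ and with $r_n$ replaced by $\min\{1,(n\kappa_n^2)^{-1/2}\}$. Here $c$ also depends on the radius.*

The proofs are in Appendix B. The optimal rate is therefore $n^{-1/2+1/(4s)}$ for $\kappa\lesssim n^{-1/(2s)}$, and $(n\kappa)^{-1/2}$ above that threshold. By Theorem 3.6(ii), the limit law of $\hat H$ cannot be improved. For fixed $\kappa>0$ in $\mathcal P$ the rate is $n^{-1/2}$, for every $d$ and also across $y_0$.

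The mechanism is as follows. A change of the exponent adds a multiple of $\log|h|$ to $w$. Up to additive effects, this changes (2.1) by a multiple of $\log|1+g(x)/(\sigma(x)e)|$, where $e$ is the value of the error. That term is of order $\kappa$ for typical $e$, but of order one for the roughly $n\kappa$ observations with $|e|\lesssim\kappa$. Theorem 3.6(iii) shows that these observations are indispensable. It applies to procedures that use $\Phi$ only away from $y_0$, which is how the second estimator of $B$ in Kloodt (2020a) is designed.

**Remark 3.7.** In the last formula of Theorem 3.5, $Z_1/\pi$ is the relative error in $B$. The variable $Z_2$ is the relative error in the scale of the left branch, which is the role of $\alpha_2$. Since
$$\Lambda_\theta(t)=\pi^{-1}\operatorname{Re}\{(\theta_1-i\theta_2)\log(t+i0)\},$$
these two constants act as the real and imaginary parts of one complex exponent. The efficient error in that exponent is circularly symmetric, whatever the design and the error law.

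## 4 Conclusion

The root $y_0$ is the difficult point for plug-in estimation, yet near a pure scale model it carries almost all the information about $B$ and $\alpha_2$. The rate, the limit law and the efficiency bound have been determined in this setting.

The results require the crossing to occur inside the quantile range used, and they take $s$ as known. No attempt was made to minimise the condition $s>3d/2+3$, and finite sample behaviour has not been studied. The sharp constant for $\kappa\lesssim n^{-1/(2s)}$ remains open, as do confidence bands that are valid uniformly in $\kappa$.

## A Assumptions

Fix $L>1$. For a set $D\subset\mathbb R$, let $D^+$ be its $1/L$-neighbourhood.

- **(A1)** Model (1.1) holds with an increasing bijection $h$ of $\mathbb R$. The variables $X$ and $\varepsilon$ are independent, with densities $f_X$ on $[0,1]^d$ and $f_\varepsilon$. The $C^s$ norms of $f_X,g,\sigma$ are at most $L$. Further, $f_X\ge1/L$, $\sigma\ge1/L$ and $\max\sigma-\min\sigma\ge1/L$.
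- **(A2)** The $W^{s,2}$ norms of $\log h'$ on $\mathcal Y^+$ and of $\log f_\varepsilon$ on $\{(h(y)-g(x))/\sigma(x):y\in\mathcal Y,\ x\in[0,1]^d\}^+$ are at most $L$.
- **(A3)** $J^+\subset\mathcal Y$, and $\mathcal K^+\subset[Q(p_1,X),Q(p_2,X)]$ with probability at least $1/L$.
- **(A4)** $p_1+1/L\le F_\varepsilon(0)\le p_2-1/L$, $E|g(X)|\le L\kappa$ and $\sup|g|\le c_0$.

The bound $E|g(X)|\le L\kappa$ is only a normalisation. It is achieved by passing to $h-a_0$, $g-a_0-a_1\sigma$ and $\varepsilon+a_1$. The class $\mathcal P'$ has constants $(L',2c_0)$, where $L'\ge L$ is determined in Appendix B.2. The constant $c_0>0$ is sufficiently small in terms of $L'$ and the quantities fixed in Section 2. It does not depend on $n$.

The next two conditions are used only where stated.

- **(B1)** The models $P_n\in\mathcal P$ satisfy $\kappa_n\to0$, $\kappa_n/b\to\infty$ and $f_{\varepsilon,n}(0)\to f_0$. Uniformly, $g_n/\kappa_n\to\gamma$, $\sigma_n\to\sigma$, $f_{X,n}\to f_X$, and $h_n\to h$ on $\mathcal Y$.
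- **(B2)** $\mathfrak f=f_\varepsilon^{1/2}$ is absolutely continuous and $\int(1+|e|)\mathfrak f'(e)^2\,de\le L$.

By (A2), condition (B1) also gives $h_n'\to h'$ uniformly on $\mathcal Y$ and $f_{\varepsilon,n}(\kappa_ne)\to f_0$ locally uniformly in $e$.

## B Proof of the Main Results

### B.1 Proof of Theorem 3.5

(i) Lemma 3.2 gives
$$E\nu_n(u)^4\le CN(u)^4(1+n^{-1}b^{-d-2})\le CN(u)^4.$$
By (3.1), the increments of $y\mapsto\sqrt\delta\,\nu_n(u_y)$ have fourth moments at most $C|y-y'|^2$. Kolmogorov's criterion shows that these processes are tight in $C(\mathcal K)$, uniformly over $\mathcal P$. The second term of the expansion in Lemma 3.2 is at most $Ln^{-1/2}N(u_y)\le Cr_n$. This proves (i).

(ii) Now $\delta/\kappa_n\to1$. By Lemma 3.4 the second term is $o(r_n)$ for each $y$, and by (3.1) this holds uniformly in $y$. It remains to find the finite-dimensional limits of $\sqrt{\kappa_n}\,\nu_n(u_y)$.

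Put $\psi_y=\kappa_n\mathcal Au_y$. By Lemma 3.4, $\|\psi_y\|^2=O(\kappa_n)$, and the part of $\|\psi_y\|^2/\kappa_n$ coming from $|e|>t\kappa_n$ vanishes as $n\to\infty$ and then $t\to\infty$. Splitting at $|e|=t\kappa_n$ and applying Cauchy–Schwarz gives
$$E\Big(\int|\psi_y(p,X)|\,dp\Big)^2=o(\kappa_n).$$
Hence the integral term of $\varphi_{\kappa_nu_y}$ in (3.2) has second moment $o(\kappa_n)$, also after $S$ is applied.

Write the first term in (3.2) in the coordinates $(t,x)$, where the response is $y_{0,n}+\kappa_nt$. By Lemma 3.4 it converges in $L^2(dt\,dx)$. In these coordinates $S$ has bandwidths $\ell/\kappa_n\to0$ and $\ell\to0$, so it is uniformly bounded and converges strongly to the identity. Therefore $S$ changes this term by $o(\sqrt{\kappa_n})$ in $L^2(P_n)$. The means are negligible by Lemma 3.2. Lemmas 3.3 and 3.4 now give
$$\kappa_n\operatorname{Cov}(S\varphi_{u_y},S\varphi_{u_{y'}})=\frac{\langle\psi_y,\psi_{y'}\rangle}{\kappa_n}+o(1)\to\frac{\mathbf d(y)\cdot\mathbf d(y')}{f_0\mathcal C}.$$
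Lindeberg's condition holds because $\sqrt{\kappa_n}\sup|S\varphi_{u_y}|\le Cb^{-(d+2)/2}=o(\sqrt n)$.

The explicit form of $G$ follows because $t\Lambda_\theta(t)-\theta_1t/\pi$ is a primitive of $\Lambda_\theta$. ∎

### B.2 Proof of Theorem 3.6

The index $n$ is dropped from the components of $P_n$.

**The alternatives.** Fix $\theta$ and regular $U,M$. Constants in this construction may depend on them. Let $\tau\in\{\delta,\kappa\}$ with $\tau\ge b$, and let $0<\eta\le(n\tau)^{-1/2}$. Put
$$U_\tau(t)=U(t/\tau)+\frac{\theta_1}{\pi}\log\tau,\qquad \Gamma_U(t)=\int_0^te^{\eta U_\tau},$$
and define $M_\tau,\Gamma_M$ in the same way. Then $U_\tau=M_\tau=\Lambda_\theta$ outside $[-C\tau,C\tau]$. Let $P^\eta$ be the model with the same $f_X$ and with transformation, regression function, scale function and error
$$\Gamma_U\circ h,\qquad\Gamma_U\circ g,\qquad\sigma^{1+\eta\theta_1/\pi},\qquad\Gamma_M(\varepsilon).$$

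On bounded intervals, $\eta U_\tau$ and $\eta M_\tau$ have supremum $O(\eta\log n)=o(1)$. Their $W^{s,2}$ norms are at most $C\eta\tau^{1/2-s}\le C(b/\tau)^s$. The new logarithmic derivative of the transformation is $w+\eta U_\tau\circ h$, and the new log error density is $(\log f_\varepsilon-\eta M_\tau)\circ\Gamma_M^{-1}$. By the chain rule, (A1)–(A3) hold with some constant $L'$.

The minimisers $(a_0,a_1)$ in the definition of $\kappa$ are $O(\kappa)$ in both models. Also $\Gamma_U\circ g=(1+o(1))g$. Hence $\kappa(P^\eta)=(1+o(1))\kappa$, and $P^\eta\in\mathcal P'$. In part (i) a single pair $U,M$ is used, and in part (ii) $b/\tau\to0$. So one value of $L'$ serves throughout. Finally, uniformly in $y$,
$$H_{P^\eta}(y)-H(y)=\eta\,\mu_y(U_\tau\circ h)+O(\eta^2\log^2n). \tag{B.1}$$

**Their likelihood.** Put $e=(h(y)-g(x))/\sigma(x)$ and
$$\psi(e,x)=U_\tau(g+\sigma e)-M_\tau(e)-\frac{\theta_1}{\pi}\log\sigma .$$
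Then $\sup|\psi|\le C\log n$. Write $\|\cdot\|_2$ for the $L^2(de)$ norm at fixed $x$. Scaling gives $\|\Lambda_\theta(\cdot+a)-\Lambda_\theta\|_2^2\le C|a|$. Therefore $\|\psi\|_2^2\le C(\tau+|g(x)|)$ and $E\|\psi\|_2^2\le C\tau$.

The conditional distribution function under $P^\eta$ is $F_\varepsilon(\phi(e,x))$, where
$$\Gamma_M(\phi)=\int_0^e\exp\{\eta(M_\tau+\psi)\}.$$
Since $|M_\tau'(e)|\le C/|e|$, one has $e\Gamma_M'(e)/\Gamma_M(e)\ge1/2$. Together with $|\log(\Gamma_M(\phi)/\Gamma_M(e))|\le\eta\sup|\psi|$, this gives $\phi/e=1+O(\eta\log n)$. Differentiation in $e$ then yields
$$|\log\phi'-\eta\psi|=\eta|M_\tau(e)-M_\tau(\phi)|\le C\eta\,|\phi-e|/|e| .$$
In particular, $\phi'\to1$ uniformly. Apply Hardy's inequality $\|(\phi-e)/e\|_2\le2\|\phi'-1\|_2$ on bounded symmetric intervals and absorb the right-hand side. This gives
$$\|\phi'-1-\eta\psi\|_2\le C\eta^2\log n\,\|\psi\|_2. \tag{B.2}$$

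The difference of the root densities is
$$\mathfrak f(\phi)\sqrt{\phi'}-\mathfrak f=\mathfrak f(\phi)(\sqrt{\phi'}-1)+(\mathfrak f(\phi)-\mathfrak f).$$
By (B2), $\mathfrak f$ is bounded and $\mathfrak f(\phi)-\mathfrak f\to0$ uniformly. Integrating $\mathfrak f'$ along the segment from $e$ to $\phi$ gives
$$\|\mathfrak f(\phi)-\mathfrak f\|_2^2\le C\sup_e\frac{(\phi-e)^2}{1+|e|}\le C\|\phi'-1\|_2^2. \tag{B.3}$$
Thus the squared Hellinger distance between $P^\eta$ and $P_n$ is at most $C\eta^2\tau$.

**Part (i).** Take $\theta=(1,0)$, $\tau=\delta$ and $\eta=c_1r_n$, with $c_1$ so small that the $n$-fold products have total variation distance at most $1/2$. Since $c_0$ is small, $h(\mathcal K)$ contains an interval of length $c$ on which $U_\tau=\Lambda_\theta$. On that interval, $\mu_y(U_\tau\circ h)$ has, as a function of $t=h(y)$, a second derivative of constant sign and modulus at least $c$. So the supremum of (B.1) is at least $c\eta$. Le Cam's two-point bound gives the claim.

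**Part (ii).** Take $\tau=\kappa$ and $\eta=(n\kappa)^{-1/2}$. Choose regular elements close to $\chi_{(1,0)}$ and $\chi_{(0,1)}$, and extend the corresponding $U,M$ linearly in $\theta$. This defines models $P_{n,\theta}$ that satisfy (B1) with unchanged limits.

For each $\theta$, $\psi(\kappa e,x)$ converges in $\mathbb L$ to the corresponding regular element. Splitting $\int_0^e(\phi'-1)$ at $|e|=t\kappa$ and using (B.2) shows that the middle term of (B.3) has expectation $o(\eta^2\kappa)$. Hence, in $L^2$,
$$\sqrt n\big(dP_{n,\theta}^{1/2}-dP_n^{1/2}\big)=\tfrac12\kappa^{-1/2}\psi\,dP_n^{1/2}+o(1).$$
The score $\kappa^{-1/2}\psi$ is linear in $\theta$ and uniformly $o(\sqrt n)$. Its mean tends to zero, because $\psi$ concentrates at $e=0$. Its second moment tends to $\theta^\top\Sigma\theta$ for a matrix $\Sigma$, which by Lemma 3.3 can be made arbitrarily close to $f_0\mathcal C\,\mathrm{Id}$. So the family is locally asymptotically normal with information $\Sigma$. By (B.1),
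$$\sqrt{n\kappa}\,(H_{P_{n,\theta}}-H_{P_n})\to\theta\cdot\mathbf d\quad\text{in }C(\mathcal K).$$

Under these two conditions, the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that
$$\sup_{\Theta\text{ finite}}\liminf_n\max_{\theta\in\Theta}E_{n,\theta}\,l\big(\sqrt{n\kappa}(\tilde H-H_{P_{n,\theta}})\big)\ge E\,l(Z'\cdot\mathbf d),\qquad Z'\sim\mathcal N(0,\Sigma^{-1}).$$
Choose $\Sigma$ and $\Theta$ so that the limit inferior exceeds $E\,l(G)-\epsilon$, and let $P_n'$ attain the maximum.

**Part (iii).** Here other alternatives are used. Let $\tau$ be a small constant. Let $V$ be smooth with $V(t)=\log|t|$ for $|t|\ge\tau$, and put $\Gamma(t)=te^{\eta V(t)}$. For small $\eta>0$, the model with components
$$\Gamma\circ h,\qquad g\sigma^\eta,\qquad\sigma^{1+\eta},\qquad\Gamma(\varepsilon)$$
lies in $\mathcal P'$ and changes $\kappa$ by $O(\eta\kappa)$. As in part (i), it changes $H$ by at least $c\eta$.

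Put $a=g(x)/\sigma(x)$. Outside $\mathcal W$, $|e+a|$ is bounded away from zero and $\Gamma$ acts as an exact signed power. The conditional distribution function there is $F_\varepsilon(\phi)$ with $\phi=\Gamma^{-1}(\Gamma(e+a)-a)$. The mean value theorem gives
$$|\phi-e|\le C\eta|a|\log(2+|e|),\qquad|\phi'-1|\le C\eta|a|.$$
By the first inequality in (B.3), the region outside $\mathcal W$ contributes at most $C\eta^2\kappa^2$ to the squared Hellinger distance. The conditional probability of $\mathcal W$ is bounded below and changes by $O(\eta\kappa)$, so the same bound holds for this cell. Take $\eta=c\min\{1,(n\kappa^2)^{-1/2}\}$ and apply the two-point bound. ∎

## C Proof of the Auxiliary Lemmas

### C.1 Proof of Lemma 3.1

Write $N=N(u)$, $T_xe=g(x)+\sigma(x)e$ and $I=F_\varepsilon^{-1}([p_1,p_2])$. For an interval $D$, let $\|\cdot\|_D$ be the norm of $L^2(D)$. By (A2)–(A4), $I$ is bounded, it contains $[-c,c]$, and $c\le f_\varepsilon\le C$ on $I$. The substitution $p=F_\varepsilon(e)$ gives
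$$u(h^{-1}(T_xe))=m(e)+q(x)+\psi_x(e),\qquad E\|\psi_X\|_I^2\le CN^2, \tag{C.1}$$
where $\psi_x(e)=(\mathcal Au)(F_\varepsilon(e),x)$.

The law of $\sigma(X)$ dominates $c$ times Lebesgue measure on an interval of length $c$. Indeed, by (A1) some partial derivative of $\sigma$ has modulus at least $c$ on a cube of side $c$. In a sufficiently thin box inside this cube, the images of all segments in that direction share an interval of length $c$.

By Markov's inequality there are $x_1,x_2,x_3$ with $\|\psi_{x_j}\|_I\le CN$, such that $\rho=\sigma(x_2)/\sigma(x_1)\ge1+c$ and $x_3$ satisfies the inclusion in (A3). After adjusting constants, $q(x_1)=0$ and $\int_Im=0$. The affine map $R_x=T_{x_1}^{-1}T_x$ has slope $\rho_x=\sigma(x)/\sigma(x_1)$ and intercept $O(c_0)$. If $e$ and $R_xe$ lie in $I$, then
$$m(R_xe)-m(e)=q(x)+\psi_x(e)-\psi_{x_1}(R_xe). \tag{C.2}$$

**Step 1: an exactly self-similar version of $m$.** Let $R=R_{x_2}$ and $\beta=q(x_2)$, and let $z=O(c_0)$ be the fixed point of $R$. Put $\zeta=\psi_{x_2}-\psi_{x_1}\circ R$ on $R^{-1}I$ and $\zeta=0$ elsewhere. Define
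$$\omega=-\sum_{k\ge0}\zeta\circ R^k.$$
The $k$th term has norm $\rho^{-k/2}\|\zeta\|_{\mathbb R}$. So $\|\omega\|_{\mathbb R}\le CN$, and $\omega\circ R-\omega=\zeta$. Therefore $\bar m=m-\omega$ satisfies
$$\bar m\circ R=\bar m+\beta \tag{C.3}$$
on $R^{-1}I$. Extend $\bar m$ from $I$ to $\mathbb R$ by this equation. By (C.2) there is a constant $t_1>0$ with
$$\|\bar m\circ R_x-\bar m-q(x)\|_{[-t_1,t_1]}\le C(N+\|\psi_x\|_I)\quad\text{for all }x. \tag{C.4}$$
Let $\operatorname{osc}(D)=\inf_a\|\bar m-a\|_D$ and $I_t=[z-t,z+t]$. By (C.3), $\operatorname{osc}(R^kD)=\rho^{k/2}\operatorname{osc}(D)$. Hence
$$\operatorname{osc}(I)\le Ct^{-1/2}\operatorname{osc}(I_t),\qquad 0<t\le1. \tag{C.5}$$

**Step 2: the bound from smoothness.** On $I_b$, $\bar m$ is within $CN$ of $u\circ h^{-1}\circ T_{x_1}$ in $L^2$. Expand $u$ at $h^{-1}(T_{x_1}z)$ and use $b^s\|u^{(s)}\|_{\mathcal Y}\le N$. This gives a polynomial $\mathsf p$ of degree less than $s$ with
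$$\|\bar m(z+b\,\cdot)-\mathsf p\|_{[-1,1]}\le C(Nb^{-1/2}+b|\mathsf p|).$$
Here $|\mathsf p|$ is the norm of the non-constant coefficients. The term $b|\mathsf p|$ comes from linearising $h^{-1}$.

By (C.3), the same bound holds for $\|\mathsf p(\rho\,\cdot)-\mathsf p-\beta\|_{[-1/\rho,1/\rho]}$. This norm is at least $c|\mathsf p|$, since $\rho^j-1\ge c$ for $j\ge1$. Thus $|\mathsf p|\le CNb^{-1/2}$ and $\operatorname{osc}(I_b)\le CN$. By (C.5),
$$\operatorname{osc}(I)\le CNb^{-1/2}.$$

**Step 3: the bound from $\kappa$.** Assume $\kappa,N>0$. This step quantifies the failure of the hexagon condition of additive measurement (Krantz et al., 1971). A direct computation gives
$$R_xRe=RR_xe+a(x),\qquad a(x)=(1-\rho)(R_xz-z).$$
Since $\sigma(x_1)(R_xz-z)=g(x)+z\sigma(x)-T_{x_1}z$, the definition of $\kappa$ yields $E|a(X)|\ge c\kappa$. Also $|a(x)|\le Cc_0$.

By (C.3) and (C.4), both $\bar m(R_xRe)$ and $\bar m(RR_xe)$ equal $\bar m(e)+\beta+q(x)$ up to the errors in (C.4). Hence, for a constant $t_2>0$,
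$$\|\bar m(\cdot+a(x))-\bar m\|_{I_{t_2}}^2\le C(N+\|\psi_x\|_I)^2.$$
The right-hand side has expectation at most $CN^2$. So there is an $x$ for which $a=a(x)\ne0$ and the right-hand side is at most $C|a|N^2/\kappa$.

Now use (C.3) to magnify this translation. For $k\ge0$,
$$\|\bar m(\cdot+\rho^ka)-\bar m\|^2_{R^kI_{t_2}}\le C\rho^k|a|N^2/\kappa .$$
The squared error grows only linearly in the length of the translation, which is the source of the rate. Choose $k$ so that $a^*=\rho^ka$ has modulus in $[t_1/(2\rho),t_1/2]$. Applying (C.4) at $e$ and at $e+a^*$ gives, for a constant $t_3>0$ and all $x$,
$$\|\bar m(\cdot+\rho_xa^*)-\bar m\|_{I_{t_3}}^2\le C(N^2/\kappa+\|\psi_x\|_I^2).$$
The law of $\rho_Xa^*$ dominates $c$ times Lebesgue measure on an interval $[t_*-2t_4,t_*+2t_4]$, with $c\le t_4\le t_3$. Taking expectations yields
$$\int_{I_{t_4}+t_*}\int_{I_{t_4}}(\bar m(e')-\bar m(e))^2\,de\,de'\le CN^2/\kappa.$$
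Thus $\operatorname{osc}(I_{t_4})\le CN\kappa^{-1/2}$. By (C.5), the same bound holds for $\operatorname{osc}(I)$.

**Step 4: conclusion.** Steps 2 and 3 give $\|m\|_I\le CN\delta^{-1/2}$. By (C.2),
$$|q(x)|\le C(N\delta^{-1/2}+\|\psi_x\|_I).$$
Now (C.1) bounds $\|u\circ Q\|$, and (C.1) at $x=x_3$ bounds $\|u\|_{\mathcal K}$.

Since $Q$ is Lipschitz, every subinterval of $J$ of length $b$ has a preimage of measure at least $cb^{d+1}$. It therefore contains a point where $|u|\le Cb^{-(d+2)/2}N$. Given $y$, take $s$ such points within $Cb$ of $y$ and at mutual distances at least $b$. Lagrange interpolation at these points gives the second assertion, because the remainder is at most $Cb^{s-1/2}\|u^{(s)}\|_{\mathcal Y}\le Cb^{-1/2}N$. ∎

### C.2 Proof of Lemma 3.2

Put
$$\Delta=\{\log n/(n\ell^{d+1})\}^{1/2},\qquad\alpha=\Delta b^{-(d+4)/2}.$$
Since $s>3d/2+3$, one has $\alpha\to0$ and $\alpha\Delta=o(n^{-1/2})$.

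On $\mathcal Y^+\times[0,1]^d$, restricted to the region covered by (A2), $f_{Y,X}$ is bounded in $C^{s-1}$ and in $W^{s,2}$, and $f_X\Phi$ is bounded in $C^s$. Bernstein's inequality on a fine grid (compare Hansen, 2008) gives, uniformly on $\mathcal Y\times[0,1]^d$,
$$|\hat f_X-f_X|+|\hat\Phi-\Phi|+|\hat\Phi_y-\Phi_y|+\ell\,|\partial_y(\hat\Phi_y-\Phi_y)|=O_p(\Delta).$$
As $\Phi_y\ge c$, it follows that $\sup|\hat Q-Q|=O_p(\Delta)=o_p(b)$.

By (2.1), $\log\hat\Phi_y(\hat Q,x)=w(\hat Q)+m_0(p)-\log\sigma(x)+\xi$, where
$$\xi=\log(\hat\Phi_y/\Phi_y)(\hat Q,x)+m_0(\Phi(\hat Q,x))-m_0(p).$$
Let $D(y,x)=\int_{-\infty}^y\hat f_{Y,X}-\Phi\hat f_X$. Since $p=\hat\Phi(\hat Q,x)$, a Taylor expansion gives, uniformly,
$$\xi=\xi_0+O_p(\Delta^2/\ell),\qquad\xi_0=\frac1{f_X(x)}\Big(\frac{\partial_yD}{\Phi_y}-m_0'(p)D\Big)(Q,x)=O_p(\Delta).$$

Define $\hat{\mathcal A}$ and $\hat N$ like $\mathcal A$ and $N$, with $\hat Q$ and $\hat f_X$ in place of $Q$ and $f_X$. The projection $\Pi$ is double centring, so replacing $f_X$ by $\hat f_X$ changes it by $O_p(\Delta)$ in operator norm. Lemma 3.1 therefore gives
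$$\|\hat{\mathcal A}u-\mathcal Au\|\le O_p(\alpha)N(u)$$
uniformly in $u$. Hence $\hat N(u,v)=N(u,v)+O_p(\alpha)N(u)N(v)$. With probability tending to one, $\hat w$ thus exists and is unique up to a constant. Its normal equations are
$$\hat N(\hat w-w,u)=\iint(\hat{\mathcal A}u)\,\xi\,\hat f_X\,dp\,dx-\frac1n\int w^{(s)}u^{(s)}.$$
Taking $u=\hat w-w$ shows that $N(\hat w-w)=O_p(\Delta)$. Consequently, uniformly in $u$,
$$N(\hat w-w,u)=\langle\mathcal Au,\xi_0\rangle-\frac1n\int w^{(s)}u^{(s)}+O_p(\alpha\Delta)N(u). \tag{C.6}$$

By Lemma 3.1, after subtraction of a constant, $\hat w-w$ tends to zero uniformly on $\mathcal K$, and $\|\hat w-w\|_{\mathcal K}^2=O_p(\Delta^2/\delta)=o_p(r_n)$. Expanding the exponential gives
$$\hat H(y)-H(y)=\mu_y(\hat w-w)+o_p(r_n).$$
The leading term is (C.6) with $u=u_y$, and the remainder there is $o_p(r_n)$ by (3.1).

Let $\psi=\mathcal Au$. Since $\int\psi\,dp=0$, a change of variables and Fubini's theorem give
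$$\langle\psi,\xi_0\rangle=\iint\varphi_u\hat f_{Y,X}\,dy\,dx=\frac1n\sum_{i=1}^nS\varphi_u(Y_i,X_i).$$
The smoothing biases of $\hat f_{Y,X}$, of its primitive in $y$ and of $\hat f_X$ are $O(\ell^s)$ in $L^2$. So $|ES\varphi_u|\le C\ell^s\|\psi\|$, and $\ell^s=o(n^{-1/2})$. This proves the expansion.

The first term of (3.2) is supported in $J\times[0,1]^d$, and $S$ is bounded on $L^2(dy\,dx)$. The second term is bounded by $C\int|\psi(p,x)|\,dp$, a function of $x$ alone. These two facts give $E(S\varphi_u)^2\le C\|\psi\|^2$. Finally, $\sup|S\varphi_u|\le C\sup|\psi|$, and Lemma 3.1 bounds the latter. ∎

### C.3 Proof of Lemma 3.3

Put $k_\theta(e,x)=\Lambda_\theta(e+\gamma(x)/\sigma(x))-\Lambda_\theta(e)$. Then $k_\theta\in\mathbb L$ and $\mathcal S_\theta=k_\theta+\mathcal S_0$. So $\chi_\theta$ is the projection of $k_\theta$ onto $\mathcal S_0^\perp$, and it is linear in $\theta$. For given $U$, the best choice of $M$ is $EU(\gamma(X)+\sigma(X)e)$. Hence $\|\chi_{(0,1)}\|_{\mathbb L}^2=\mathcal C$.

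Let $\mathfrak H$ be the Hilbert transform in the variable $e$. It is a skew-adjoint isometry of $\mathbb L$, and it commutes with increasing affine changes of $e$. It therefore preserves $\mathcal S_0$ and commutes with the projection onto $\mathcal S_0^\perp$. The formula
$$\mathfrak H\mathbf 1_{[a,a']}(e)=\pi^{-1}\log|(e-a)/(e-a')|$$
shows that $\mathfrak Hk_{(0,1)}=-k_{(1,0)}$. Thus $\chi_{(1,0)}=-\mathfrak H\chi_{(0,1)}$. This element has the same norm as $\chi_{(0,1)}$ and is orthogonal to it. ∎

### C.4 Proof of Lemma 3.4

Two claims are established first.

**(a)** *For regular $\chi\in\mathcal S_\theta$ there are $u_n$ with $\limsup N(u_n)^2/\kappa_n\le f_0\|\chi\|_{\mathbb L}^2$ and $\mu_y(u_n)\to\theta\cdot\mathbf d(y)$.*

Take $u_n=U(h_n/\kappa_n)+\theta_1\pi^{-1}\log\kappa_n$, which tends to $\Lambda_\theta\circ h$ in $L^2(\mathcal K)$. Bound $\|\mathcal Au_n\|$ by subtracting the additive effects given by $M$ and $\log\sigma_n$. After $e$ is rescaled by $\kappa_n$, the resulting function is $O(1/(1+|e|))$ and tends to $\chi$. Dominated convergence applies. The penalty is $O(b^{2s}\kappa_n^{1-2s})=o(\kappa_n)$. This proves (a).

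By Lemma 3.1 and the density of the regular elements, (a) implies $(\theta\cdot\mathbf d(y))^2\le Cf_0\mathcal C|\theta|^2$. The first coordinate of $\mathbf d$ does not vanish identically, so $\mathcal C>0$.

**(b)** *If $N(u_n)^2=O(\kappa_n)$, then along a subsequence $(\mathcal Au_n)(F_{\varepsilon,n}(\kappa_ne),x)$ converges weakly in $\mathbb L$ to an element of some $\mathcal S_\theta$, and $\mu_y(u_n)\to\theta\cdot\mathbf d(y)$.*

Apply the construction of Appendix C.1 to $u_n$. Then $\bar m_n$ is bounded in $L^2$ on bounded sets, $q_n$ is bounded in $L^2$, $\beta_n=O(1)$ and $z_n=O(\kappa_n)$. Pass to a subsequence along which $\bar m_n\to\bar m$ and $q_n\to q$ weakly, and along which $\beta_n$, $z_n/\kappa_n$ and the three points $x_{j,n}$ converge. Weak convergence is preserved under convergent affine changes of variable. So (C.4) becomes
$$\bar m(\rho_xe)-\bar m(e)=q(x)$$
for almost all $x$ and almost all small $e$. The limit of (C.3) extends this identity to almost all $e$.

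It follows that the distributional derivatives of $v\mapsto\bar m(\pm\exp v)$ are invariant under a set of translations of positive measure. They are therefore constant. The two constants agree, because $q(x)$ does not depend on the sign. Hence, for some $\theta$,
$$\bar m=\Lambda_\theta+\text{const},\qquad q(x)=\theta_1\pi^{-1}\log\rho_x.$$
Equation (C.1) at $x_{3,n}$ now gives $\mu_y(u_n)\to\theta\cdot\mathbf d(y)$.

It remains to pass to the scale $\kappa_n$. Choose integers $j_n$ such that, along a further subsequence, $\rho_n^{j_n}\kappa_n\to t\in(0,\infty)$. Let $\bar z=\lim z_n/\kappa_n$. By (C.3),
$$\bar m_n(\kappa_ne)+j_n\beta_n=\bar m_n\big(z_n+\rho_n^{j_n}(\kappa_ne-z_n)\big)\to\bar m(t(e-\bar z))$$
weakly on bounded sets. The functions $\omega_n(\kappa_n\cdot)$ and $\psi_{x_1,n}(\kappa_n\cdot)$ are bounded in $L^2(\mathbb R)$, and $\Lambda_\theta(\cdot-\bar z)-\Lambda_\theta\in L^2(\mathbb R)$. Take a further subsequence and add a common constant to $m_n$ and $u_n$. Then $m_n(\kappa_n\cdot)$ converges weakly on bounded sets to some $M\in\Lambda_\theta+L^2$.

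By (C.1) at $x_{1,n}$, the function $u_n(h_n^{-1}(\kappa_n\cdot))$ converges in the same sense to $U-\theta_1\pi^{-1}\log\sigma(x_1)$, for some $U\in\Lambda_\theta+L^2$. Inserting these limits and that of $q_n$ into (C.1) proves (b).

**Conclusion.** The function $\kappa_nu_y$ minimises $N(u)^2/\kappa_n-2\mu_y(u)$. By (a) and Lemma 3.3, the upper limit of the minimal values is at most
$$\min_\theta\{f_0\mathcal C|\theta|^2-2\theta\cdot\mathbf d(y)\}.$$
By (3.1), claim (b) applies to $\kappa_nu_y$. Let $\chi\in\mathcal S_\theta$ be a subsequential limit. Weak lower semicontinuity shows that the lower limit along this subsequence is at least
$$f_0\mathcal C|\theta|^2-2\theta\cdot\mathbf d(y)+f_0\|\chi-\chi_\theta\|_{\mathbb L}^2 .$$
The two bounds force $\theta=\theta(y)$ and $\chi=\chi_{\theta(y)}$. They also force the rescaled penalty to vanish and $\|\mathcal A(\kappa_nu_y)\|^2/\kappa_n$ to tend to $f_0\|\chi\|_{\mathbb L}^2$. The weight $f_{\varepsilon,n}(\kappa_ne)$ is bounded below on the support and tends locally uniformly to $f_0$, so the weak convergence is strong. Every subsequence has a further subsequence with this limit, which proves the lemma. ∎

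## References

Andrews, D. W. K. and Cheng, X. (2012). Estimation and inference with weak, semi-strong, and strong identification. *Econometrica* 80, 2153–2211.

Chiappori, P.-A., Komunjer, I. and Kristensen, D. (2015). Nonparametric identification and estimation of transformation models. *J. Econometrics* 188, 22–39.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22, 238–270.

Hansen, B. E. (2008). Uniform convergence rates for kernel estimation with dependent data. *Econometric Theory* 24, 726–748.

Horowitz, J. L. (1996). Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. *Econometrica* 64, 103–137.

Kaji, T. (2021). Theory of weak identification in semiparametric models. *Econometrica* 89, 733–763.

Kloodt, N. (2020a). Estimation of the transformation function in fully nonparametric transformation models with heteroscedasticity. arXiv:2004.01923.

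Kloodt, N. (2020b). Identification in a fully nonparametric transformation model with heteroscedasticity. arXiv:2003.05683.

Krantz, D. H., Luce, R. D., Suppes, P. and Tversky, A. (1971). *Foundations of Measurement, Vol. I*. Academic Press.

Levine, M. V. (1972). Transforming curves into curves with the same shape. *J. Math. Psychology* 9, 1–16.

Levine, M. V. (1976). Transforming a family of curves into a family of curves with a single shape. ETS Research Bulletin RB-76-05.

Neumeyer, N., Noh, H. and Van Keilegom, I. (2016). Heteroscedastic semiparametric transformation models: estimation and testing for validity. *Statist. Sinica* 26, 925–954.

Parzen, E. (1979). Nonparametric statistical data modeling. *J. Amer. Statist. Assoc.* 74, 105–121.

Ridder, G. (1990). The non-parametric identification of generalized accelerated failure-time models. *Rev. Econom. Stud.* 57, 167–181.

Ridder, G. and Woutersen, T. (2003). The singularity of the information matrix of the mixed proportional hazard model. *Econometrica* 71, 1579–1589.

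Siegfried, S., Kook, L. and Hothorn, T. (2023). Distribution-free location-scale regression. *Amer. Statist.* 77, 345–356.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
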